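# CONTINUOUS REGULARIZATION OF CONVEX PROGRAMS: AN OBSTRUCTION AND A SHARP COUNT

Claude

*Autonomous unpublished manuscript*

Redundant constraints can make every feasible point of a convex program in $R^n$ regular. We ask whether they can be chosen to vary continuously with the data, for families of programs with nonempty bounded feasible sets. We characterize the families for which this is possible, and show that it can fail for the right-hand side perturbations of two smooth convex constraints. For $m$ differentiable, faithfully convex constraints, $O(mn^3)$ linear constraints always suffice. When $m\ge n\ge5$ this order is best possible, even for quadratic programs depending smoothly on one parameter, although $n+1$ constraints suffice for each program separately.

*Key words:* Convex Programming, Parametric Programming, Regularization, Constraint Qualification, Faithfully Convex, Directions of Constancy.

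## 1. Introduction

Consider the family of programs

$$(\mathrm P_\theta)\qquad f^0(x)\to\min\quad\text{s.t.}\quad f^k(x,\theta)\le0,\quad k\in\mathcal P=\{1,\dots,m\},$$

where $x\in R^n$, the parameter $\theta$ ranges over a metric space $\Theta$, and the constraints are jointly continuous and convex in $x$. **Throughout, each feasible set $S(\theta)$ is assumed nonempty and bounded.**

A feasible point is *regular* if the Kuhn–Tucker conditions hold there for every convex objective which it minimizes. Gould and Tolle asked whether finitely many redundant constraints can restore regularity (see [12, Section 7]), and Agunwamba [1] studied the differentiable case. Wolkowicz [12] gave two constructions for convex programs. The first adds one distance function. The second, for faithfully convex constraints, adds linear constraints describing a subspace of directions of constancy. It needs at most $n+1$ inequalities.

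Both constructions can jump under arbitrarily small changes in the data. Redundant inequalities leave some freedom, however, since they may become slack or be scaled down to zero. We determine how far the two results survive when the added constraints must be continuous in $\theta$.

1. One convex constraint suffices if and only if the support function of $S(\theta)$ is continuous on each of countably many closed sets covering $R^n\times\Theta$. Otherwise even countably many constraints fail (Theorem 3.1).
2. Failure occurs for one $C^\infty$ constraint in one variable. It also occurs for the right-hand side perturbations of two fixed $C^\infty$ constraints in $R^3$ (Section 4).
3. For faithfully convex constraints, $O(mn^4)$ linear constraints suffice. If the constraints are also differentiable, $O(mn^3)$ suffice (Theorems 6.1 and 6.2).
4. For $m\ge4$ and $n\ge5$, some family of convex quadratic constraints needs at least $2^{-10}mn^2\min\{m,n\}$ added constraints, if these are continuously differentiable in $x$. They need not be linear or even convex (Theorem 7.1).

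Thus, in the differentiable, faithfully convex case, the number $n+1$ becomes $\Theta(mn^3)$ for $m\ge n\ge 5$, and $\Theta(n^2)$ for fixed $m\ge4$.

The closest parametric results known to us are those of Bank et al. [3] and Zlobec [13]. They use the equality set to describe regions of parameters on which the feasible set is continuous. The idea of holding this set and the dimensions of the constancy subspaces fixed, which we use in Theorem 6.1, comes from that work. Our problem is to pass between such regions, where the feasible set jumps.

Other work changes the description of a single program [2], perturbs the constraints to obtain a qualification [4], or studies the backward stability of facial reduction [5]. Jiang et al. [9] examine regularity assumptions imposed at every value of a parameter. We know of no earlier bounds for regularization by continuously varying redundant constraints.

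## 2. Preliminaries

Gradients and subgradients are taken with respect to $x$. A continuous function $g:R^n\times\Theta\to R$ is an *admissible constraint* if $g(\cdot,\theta)\le0$ on $S(\theta)$ for all $\theta$, and $g$ is of at least one of the following kinds:

* *convex*, i.e. convex in $x$;
* *smooth*, i.e. $\nabla g$ exists and is jointly continuous. We then write $\partial g=\{\nabla g\}$.

It is *linear* if it is affine in $x$. In all cases $\partial g$ has a closed graph. A jointly continuous function which is convex and differentiable in $x$ is smooth [11, Theorem 24.5].

Let $N(x,\theta)$ be the outer normal cone to $S(\theta)$ at $x$. The point $x$ is regular exactly when the subgradients of the binding constraints generate $N(x,\theta)$ as a convex cone [12, Lemma 5.1]. A *regularizer* is a collection of admissible constraints whose addition makes this true for every $\theta$ and every $x\in S(\theta)$. Put

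$$\sigma(u,\theta)=\max\{u\cdot x: x\in S(\theta)\}.$$

**Lemma 2.1.** *If $\theta_j\to\theta$ and $x_j\in S(\theta_j)$, then a subsequence of $(x_j)$ converges to a point of $S(\theta)$. Hence $\sigma$ is upper semicontinuous, and there is a continuous $\rho:\Theta\to R$ with $\|x\|\le\rho(\theta)$ on $S(\theta)$.*

**Proof.** Cluster points are feasible by continuity. Suppose that $\|x_j\|\to\infty$. Fix $x\in S(\theta)$ and $r>\operatorname{diam}S(\theta)$, and let $y_j$ be the point of $[x,x_j]$ at distance $r$ from $x$. Then $f^k(y_j,\theta_j)\le\max\{f^k(x,\theta_j),0\}$. So a cluster point of $(y_j)$ lies in $S(\theta)$, contradicting the choice of $r$.

It follows that $\sigma$ is upper semicontinuous and that the sets $S(\theta)$ are locally uniformly bounded. A partition of unity gives $\rho$. ∎

We use Hahn's insertion theorem [7]: if $\varphi\le\tau$ are real functions on a metric space, with $\varphi$ upper and $\tau$ lower semicontinuous, then some continuous function lies between them.

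**Lemma 2.2.** *Let $\varphi\le\rho$ be real functions on a metric space, with $\varphi$ upper semicontinuous and $\rho$ continuous. Suppose that $F$ is closed and $\varphi|_F$ is continuous. Then there is a continuous $\hat\varphi$ with $\varphi\le\hat\varphi\le\rho$ and $\hat\varphi=\varphi$ on $F$.*

**Proof.** The function $\tau$ equal to $\varphi$ on $F$ and to $\rho$ elsewhere is lower semicontinuous. Apply Hahn's theorem. ∎

A convex function is *faithfully convex* if, whenever it is affine on a nondegenerate segment, it is affine on the line through that segment. Convex quadratics are examples. The directions of constancy of such a function form a subspace which does not depend on the base point [12, Lemma 2.1(e)].

When every $f^k(\cdot,\theta)$ is faithfully convex, denote these subspaces by $D_k(\theta)$. Put $D_I=\bigcap_{k\in I}D_k$, with $D_\emptyset=R^n$, and

$$\mathcal P^=(\theta)=\{k: f^k(\cdot,\theta)=0\text{ on }S(\theta)\},\qquad L(\theta)=D_{\mathcal P^=(\theta)}(\theta).$$

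Let $\Pi(\theta)$ be the orthogonal projector onto $L(\theta)^\perp$.

**Lemma 2.3.** *Suppose that the constraints are faithfully convex. Then:*

(a) *Some $\hat x\in S(\theta)$ satisfies $f^k(\hat x,\theta)<0$ for all $k\notin\mathcal P^=(\theta)$. Moreover, $L(\theta)=\operatorname{span}(S(\theta)-x)$ for each $x\in S(\theta)$.*

(b) *$N(x,\theta)$ is the sum of $L(\theta)^\perp$ and the convex cone generated by the subgradients of the binding constraints.*

(c) *There are positive semidefinite matrices $M_k(\theta)$, continuous in $\theta$, with $\ker M_k(\theta)=D_k(\theta)$.*

**Proof.** (a) Obtain $\hat x$ by averaging feasible points. The constraints in $\mathcal P^=(\theta)$ vanish on every feasible segment, so $S(\theta)-x\subset L(\theta)$. Conversely, all points of $\hat x+L(\theta)$ near $\hat x$ are feasible.

(b) This is [12, Theorem 5.2] applied to linear objectives. Constant constraints, which we allow, affect neither side.

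(c) The gradient exists almost everywhere, so we may set

$$M_k(\theta)=\int_{\|x\|<1}\nabla f^k(x,\theta)\,\nabla f^k(x,\theta)^t\,dx.$$

If $\theta_j\to\theta$, the gradients are uniformly bounded on the ball and converge almost everywhere [11, Theorem 24.5]. Thus $M_k$ is continuous.

Next, $M_k(\theta)d=0$ if and only if $\nabla f^k\cdot d=0$ almost everywhere in the ball. By Fubini's theorem and Lipschitz continuity, this says that $f^k$ is constant on the segments in the ball parallel to $d$, i.e. $d\in D_k(\theta)$. ∎

## 3. Regularization by one constraint

Let

$$\mathcal O=\{(u,x,\theta):x\in S(\theta),\ u\in N(x,\theta)\}.$$

This set records which points maximize which linear objectives. Condition (d) below is piecewise continuity in the sense of Jayne and Rogers [8].

**Theorem 3.1.** *The following are equivalent:*

(a) *There is a regularizer consisting of one convex constraint.*

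(b) *There is a finite or countable regularizer.*

(c) *$\mathcal O$ is a countable union of closed sets.*

(d) *$R^n\times\Theta$ is a countable union of closed sets $F_r$ such that each $\sigma|_{F_r}$ is continuous.*

**Proof.** Clearly (a) implies (b).

Assume (b). List the original and added constraints as $g^1,g^2,\dots$, with repetitions if needed. Let $\mathcal O_r$ consist of the triples with $x\in S(\theta)$ for which the system

$$u=\sum_{i\le r}\lambda_i\phi^i,\quad \phi^i\in\partial g^i(x,\theta),\quad \|\phi^i\|\le r,\quad 0\le\lambda_i\le r,\quad\lambda_ig^i(x,\theta)=0$$

is consistent. The unknowns range over a compact set, so $\mathcal O_r$ is closed. Regularity gives $\mathcal O=\bigcup_r\mathcal O_r$, which is (c).

Assume (c), with closed sets $\mathcal O_r$. Let $F_r$ be the projection of $\mathcal O_r$ on the $(u,\theta)$ coordinates. These sets cover $R^n\times\Theta$. Suppose that $(u_j,x_j,\theta_j)\in\mathcal O_r$ and $(u_j,\theta_j)\to(u,\theta)$. By Lemma 2.1, every subsequence has a further subsequence converging to some $(u,x,\theta)\in\mathcal O_r$. Along it,

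$$\sigma(u_j,\theta_j)=u_j\cdot x_j\to u\cdot x=\sigma(u,\theta).$$

So $F_r$ is closed and $\sigma|_{F_r}$ is continuous, which is (d).

Assume (d), and let $U$ be the unit sphere. Lemma 2.2 gives continuous functions $\hat\sigma_r$ on $U\times\Theta$ with $\hat\sigma_r\ge\sigma$, and with equality on $F_r\cap(U\times\Theta)$. Define

$$g_r(x,\theta)=\max\Big\{0,\ \max_{u\in U}\big(u\cdot x-\hat\sigma_r(u,\theta)\big)\Big\},\qquad g=\sum_{r\ge1}2^{-r}g_r.$$

Each $g_r$ is continuous, is convex in $x$, and vanishes on $S(\theta)$. Since $0\le g_r\le\|x\|+\rho(\theta)$, the same is true of $g$.

Let $u\in N(x,\theta)\cap U$, and choose $r$ with $(u,\theta)\in F_r$. Then $\hat\sigma_r(u,\theta)=u\cdot x$, so $g(y,\theta)\ge2^{-r}u\cdot(y-x)$ for all $y$. Hence $2^{-r}u\in\partial g(x,\theta)$, and (a) holds. ∎

**Remark 3.1.** Suppose that $(u,x,\theta)\in\mathcal O$ if and only if $(u,x,\theta,\lambda)\in C_r$ for some $r$ and some $\lambda\in R^r$, where the sets $C_r$ are closed. Bounding $\lambda$ by successive integers gives (c). So any exact optimality test of this form, such as the one supplied by Ramana's dual [10] for semidefinite programs, yields a single continuous regularizing constraint. For the families of the next section, no test of this form exists.

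## 4. Families which cannot be regularized

Define $\chi:[0,1]\to[0,1]$ by $\chi(i/j)=1/j$ for fractions in lowest terms, and $\chi=0$ at the irrationals. This function is upper semicontinuous and is discontinuous at every rational.

**Lemma 4.1.** *Suppose that $\sigma(u,\theta(t))=\chi(t)$ for some $u$ and some continuous path $\theta:[0,1]\to\Theta$. Then there is no finite or countable regularizer.*

**Proof.** Otherwise Theorem 3.1(d) covers $[0,1]$ by countably many closed sets on which $\chi$ has a continuous restriction. By Baire's theorem one of them contains an open interval, which is impossible. ∎

Recall that every closed subset of a Euclidean space is the zero set of a nonnegative $C^\infty$ function.

**Example 4.1.** Let $\Theta=[0,1]$. Choose such a function $\psi$ on $R^2$ with zero set $\{(x,\theta):\theta\in\Theta,\ -1\le x\le\chi(\theta)\}$, and put

$$f^1(x,\theta)=\int_0^x(x-s)\psi(s,\theta)\,ds.$$

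This function is $C^\infty$, nonnegative and convex in $x$. Its feasible set is $S(\theta)=[-1,\chi(\theta)]$. Two linear constraints regularize each program. By Lemma 4.1, no countable collection regularizes the family.

The obstruction persists when only the right-hand sides move, as in [12, Remark 6.3].

**Example 4.2.** For $y\in R^2$ let

$$q_1(y)=(y_1-1)^2+(y_2-1)^2,\qquad q_2(y)=y_1^2+2y_2^2.$$

For $0\le t\le1$, the unique minimizer of $tq_1+(1-t)q_2$ is $\gamma(t)=(t,\,t/(2-t))$. Let $K\subset R^3$ be the convex hull of the compact set

$$\{(\gamma(t),z):0\le t\le1,\ 0\le z\le\chi(t)\}.$$

The curve $\gamma$ is the graph of a strictly convex function. Hence the part of $K$ above $\gamma(t)$ is exactly $\{\gamma(t)\}\times[0,\chi(t)]$.

Write $K$ as an intersection of supporting halfspaces $a_i\cdot x\le b_i$, $i\ge1$, with $\|a_i\|=1$. Let $\varphi\ge0$ be a convex $C^\infty$ function on $R$ with zero set $(-\infty,0]$. Then

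$$\psi(x)=\sum_i2^{-i}\varphi(a_i\cdot x-b_i)$$

is convex and $C^\infty$, with zero set $K$. Since $K$ is compact, all sublevel sets of $\psi$ are bounded. For $x=(y,z)$ consider the constraints

$$q_1(y)+\psi(x)\le\theta_1,\qquad q_2(y)+\psi(x)\le\theta_2,$$

and let $\Theta$ be the set of right-hand sides for which they are consistent.

Take $\theta(t)=(q_1(\gamma(t)),q_2(\gamma(t)))$. Adding the constraints with weights $t$ and $1-t$ forces $y=\gamma(t)$ and $\psi(x)=0$. Hence

$$S(\theta(t))=\{\gamma(t)\}\times[0,\chi(t)].$$

Lemma 4.1, with $u=(0,0,1)$, shows that there is no finite or countable regularizer.

## 5. Two basic lemmas

A set is *locally closed* if it is relatively closed in some open set. The first lemma applies the linear regularization of [12] on such a set and extends it to all of $\Theta$.

**Lemma 5.1.** *Suppose that the constraints are faithfully convex, and that $\Theta$ is a union of $r$ locally closed sets on each of which $\Pi$ has a continuous restriction. Then there is a regularizer consisting of $r(n+1)$ linear constraints.*

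**Proof.** Let $E$ be one of the sets, relatively closed in the open set $G$. Choose vectors $c_0,\dots,c_n$ which generate $R^n$ as a convex cone. By Tietze's theorem, the maps $\Pi(\theta)c_j$ on $E$ extend to continuous maps $a_j:G\to R^n$, bounded in norm by a constant $C$.

The function $\varphi_j(\theta)=\sigma(a_j(\theta),\theta)$ is upper semicontinuous on $G$, and $|\varphi_j|\le C\rho$. For $\theta\in E$, Lemma 2.3(a) gives

$$\varphi_j(\theta)=a_j(\theta)\cdot x\quad\text{for every }x\in S(\theta).$$

So $\varphi_j|_E$ is continuous, by Lemma 2.1. Lemma 2.2 now gives a continuous $b_j$ on $G$ with $\varphi_j\le b_j\le C\rho$ and $b_j=\varphi_j$ on $E$.

Let $\omega(\theta)=\min\{1,\operatorname{dist}(\theta,\Theta\setminus G)\}$, with $\omega=1$ if $G=\Theta$. Put

$$g^j(x,\theta)=\omega(\theta)\big(a_j(\theta)\cdot x-b_j(\theta)\big)\quad\text{for }\theta\in G,$$

and $g^j=0$ elsewhere. The bounds on $a_j$ and $b_j$ make $g^j$ continuous. It is admissible because $b_j\ge\varphi_j$.

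For $\theta\in E$, these $n+1$ constraints are binding on all of $S(\theta)$, and their gradients generate $L(\theta)^\perp$. By Lemma 2.3(b), every point of $S(\theta)$ is then regular. Repeat this for each of the $r$ sets. ∎

To count the sets we use two standard facts (see [6, Chapters 2–4]). A map defined by a first-order formula in polynomial inequalities is semialgebraic. A semialgebraic map on a nonempty closed semialgebraic set becomes continuous after a closed semialgebraic subset of smaller dimension is removed.

**Lemma 5.2.** *Let $z$ be a continuous map from $\{(x,\theta):x\in S(\theta)\}$ to $R^d$, and let $\Lambda$ be a semialgebraic map on $R^d$. Suppose that $\Phi(\theta)=\Lambda(z(x,\theta))$ does not depend on $x\in S(\theta)$. Then $\Theta$ is a union of $d+1$ locally closed sets on each of which $\Phi$ has a continuous restriction.*

**Proof.** Repeated use of the second fact gives closed sets

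$$R^d=Y_0\supset Y_1\supset\dots\supset Y_{d+1}=\emptyset$$

such that $\Lambda$ has a continuous restriction to each $Y_i\setminus Y_{i+1}$. Put

$$F_i=\{\theta:z(x,\theta)\in Y_i\text{ for some }x\in S(\theta)\}.$$

These sets are closed by Lemma 2.1, and the differences $F_i\setminus F_{i+1}$ cover $\Theta$.

Let $\theta_j\to\theta$ within $F_i\setminus F_{i+1}$. Choose $x_j\in S(\theta_j)$ with $z(x_j,\theta_j)\in Y_i$. Every subsequence has a further subsequence along which $x_j\to x\in S(\theta)$, and then $z(x,\theta)\in Y_i$. None of these values of $z$ lies in $Y_{i+1}$, since none of the parameters lies in $F_{i+1}$. Thus $\Phi(\theta_j)\to\Phi(\theta)$ along the further subsequence, and hence along the whole sequence. ∎

Note that neither $\Theta$ nor the constraints need be semialgebraic.

## 6. Regularization by linear constraints

**Theorem 6.1.** *If the constraints are faithfully convex, there is a regularizer consisting of at most*

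$$(n+1)\,\big(1+\min\{m,n\}\big)\,\big(1+\min\{2^mn,\ mn(n+1)/2\}\big)$$

*linear constraints.*

**Proof.** (i) We first cover $\Theta$ by locally closed sets on which every $\dim D_I$, $I\subset\mathcal P$, is locally constant.

Since $D_I=\ker\sum_{k\in I}M_k$, each of these dimensions is upper semicontinuous. The level sets of $\sum_I\dim D_I$ therefore give a cover with at most $1+2^mn$ members. Alternatively, apply Lemma 5.2 with $z=(M_1,\dots,M_m)$ and $\Phi=(\dim D_I)_I$. This gives a cover with $1+mn(n+1)/2$ members.

Let $E$ belong to the smaller cover. On $E$ every subspace $D_I(\theta)$ is continuous, being the kernel of a continuous matrix of locally constant rank.

(ii) Suppose that $\theta_j\to\theta$ in $E$ and $\mathcal P^=(\theta_j)=I$ for all $j$. We claim that

$$I\subset\mathcal P^=(\theta).\tag{6.1}$$

Choose $\hat x\in S(\theta)$ and $\hat x_j\in S(\theta_j)$ as in Lemma 2.3(a). We may assume that $\hat x_j\to x\in S(\theta)$. Put $I_0=I\cap\mathcal P^=(\theta)$. Since $\hat x-x\in L(\theta)\subset D_{I_0}(\theta)$, there are $d_j\in D_{I_0}(\theta_j)$ with $d_j\to\hat x-x$.

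Fix a large $j$, and consider $f^k(\hat x_j+\alpha d_j,\theta_j)$ for small $\alpha>0$.

* If $k\in I_0$, it is zero.
* If $k\notin I$, it is negative by the choice of $\hat x_j$.
* If $k\in I\setminus I_0$, it is zero at $\alpha=0$, and it is negative at $\alpha=1$ because $\hat x_j+d_j\to\hat x$. So it is negative by convexity.

Thus $\hat x_j+\alpha d_j$ is feasible and satisfies the constraints in $I\setminus I_0$ strictly. As $I=\mathcal P^=(\theta_j)$, we get $I=I_0$. This proves (6.1).

(iii) By (6.1), $|\mathcal P^=|$ is upper semicontinuous on $E$, and $\mathcal P^=$ is locally constant on its level sets. These give at most $m+1$ locally closed sets on which $L$ is continuous.

In the situation of (ii) we also have $L(\theta_j)=D_I(\theta_j)\to D_I(\theta)\supset L(\theta)$. Hence $\dim L$ is lower semicontinuous on $E$, and $L$ is continuous on its level sets. These give at most $n+1$ locally closed sets.

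Choose the smaller subdivision of each $E$ and apply Lemma 5.1. ∎

**Theorem 6.2.** *If the constraints are faithfully convex and differentiable in $x$, there is a regularizer consisting of at most*

$$(n+1)\big(1+m(n+1)(n+2)/2\big)$$

*linear constraints.*

**Proof.** Let $x\in S(\theta)$. If $f^k$ is binding and $\nabla f^k(x,\theta)\cdot d=0$, then $f^k(x+\alpha d,\theta)\ge0$ for all $\alpha$. Such a direction is feasible for $f^k$ exactly when $d\in D_k(\theta)$. Therefore $d$ is a feasible direction at $x$ if and only if, for every $k$,

$$f^k(x,\theta)<0\quad\text{or}\quad\nabla f^k(x,\theta)\cdot d<0\quad\text{or}\quad M_k(\theta)d=0.\tag{6.2}$$

By Lemma 2.3(a), $\Pi(\theta)$ is the projector onto the vectors orthogonal to all solutions of (6.2). This is a first-order description of $\Pi(\theta)$ in terms of

$$z(x,\theta)=\big(f^k(x,\theta),\ \nabla f^k(x,\theta),\ M_k(\theta)\big)_{k\in\mathcal P}.$$

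The map $z$ is continuous and has $m(n+1)(n+2)/2$ coordinates. Apply Lemmas 5.2 and 5.1. ∎

## 7. A lower bound

Theorem 6.2 spends $n+1$ constraints for each coefficient of a system of $m$ quadratics. We now show that, for $m\ge n\ge5$, a fixed fraction of them is needed.

We build a family in which one constraint repeatedly enters and leaves the equality set, along a chain of parameter sets each accumulating at the one before. Counting such alternations is the idea behind Hausdorff's difference hierarchy. Here each entry forces a new group of added constraints.

**Theorem 7.1.** *Let $m\ge4$ and $n\ge5$. There is a family of $m$ convex quadratic constraints on $R^n$, with coefficients $C^\infty$ in $\theta\in[0,1]$ and with bounded feasible sets containing $0$, which has the following property. If $\nu$ smooth admissible constraints make the point $0$ regular for every $\theta$, then*

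$$\nu\ge2^{-10}\,mn^2\min\{m,n\}.$$

**Proof.** (i) *The constraints.* Let $m_1,n_1,h,q$ be positive integers with

$$m=m_1+h+2,\qquad n=n_1+2h+1+q.$$

Write $x=(v,y,z,s,w)\in R^{n_1}\times R^h\times R^h\times R\times R^q$. There are $h+2$ fixed constraints,

$$\|x\|^2\le1,\qquad\|w\|^2\le s,\qquad y_l^2\le z_l\quad(l=1,\dots,h).\tag{7.1}$$

The other constraints are

$$\alpha_kQ_k(x)\le\beta_k\quad(k=1,\dots,m_1),\tag{7.2}$$

where, with $i$ running from $1$ to $n_1$,

$$Q_k(x)=\Big(s-\sum_i\gamma_{ki}v_i\Big)^2+\sum_l\Big(y_l-\sum_i\eta_{kil}v_i\Big)^2+\sum_l\Big(z_l-\sum_i\zeta_{kil}v_i\Big)^2+\sum_i\delta_{ki}v_i^2.$$

All Greek coefficients are nonnegative. So the constraints are convex and $0$ is feasible.

Arrange these coefficients in a list $t_1,\dots,t_p$ as follows. For $k=1,\dots,m_1$ in turn, list first $\alpha_k$, then the blocks

$$\gamma_{ki},\ \eta_{ki1},\zeta_{ki1},\ \eta_{ki2},\zeta_{ki2},\ \dots,\ \eta_{kih},\zeta_{kih},\ \delta_{ki}\qquad(i=1,\dots,n_1),$$

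and finally $\beta_k$. The system is at *stage $r$* if $t_1,\dots,t_r$ are positive and the remaining coefficients are zero. Call this stage *thin* if $t_r$ is one of the $\eta_{kil}$, and *thick* if $t_r$ is one of the $\zeta_{kil}$. There are $m_1n_1h$ thin stages, and each is followed immediately by a thick one.

(ii) *The parameter.* Let $Z_r\subset[0,1]$ consist of the sums of at most $r$ distinct numbers $2^{-j}$, $j\ge1$. Thus $Z_0=\{0\}$; put $Z_{-1}=\emptyset$. Each $Z_r$ is compact.

Let $t_r(\theta)\ge0$ be a $C^\infty$ function with zero set $Z_{r-1}$. For $0\le r\le p$, the system is then at stage $r$ on $E_r=Z_r\setminus Z_{r-1}$. Every point of $E_r$ is a limit of points of $E_{r+1}$, obtained by adding a small power of $2$.

(iii) *Thin stages.* Suppose that the last positive coefficient is $\eta_{kil}$, and let $x$ be feasible. Since $\alpha_k>0=\beta_k$, we have $Q_k(x)=0$. For $i'<i$ the coefficient $\delta_{ki'}$ is positive, so $v_{i'}=0$. For $i'>i$ all coefficients of $v_{i'}$ in $Q_k$ vanish. Therefore

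$$s=\gamma_{ki}v_i,\qquad y_l=\eta_{kil}v_i,\qquad z_l=\zeta_{kil}v_i=0.$$

Now (7.1) gives in succession $y_l=0$, $v_i=0$, $s=0$ and $w=0$. Consequently $(0,0,0,0,e)\in N(0,\theta)$ for every $e\in R^q$.

(iv) *Thick stages.* Suppose that the last positive coefficient is $\zeta_{kil}$. For a unit vector $e\in R^q$ and $\tau>0$, define $x(\tau)$ by

$$w=\tau e,\quad s=\tau^2,\quad v_i=\tau^2/\gamma_{ki},\quad v_{i'}=0\ \ (i'\ne i),$$

$$y_{l'}=\eta_{kil'}v_i,\quad z_{l'}=\zeta_{kil'}v_i\quad(l'=1,\dots,h).$$

We check that $x(\tau)$ is feasible for small $\tau$. The first two constraints in (7.1) clearly hold. For $l'\le l$, the inequality $y_{l'}^2\le z_{l'}$ holds because $\zeta_{kil'}>0$. For $l'>l$, both sides vanish.

In (7.2), $Q_k(x(\tau))=0$ because $\delta_{ki}=0$. The constraints with $k'<k$ hold near the origin because $\beta_{k'}>0$. Those with $k'>k$ read $0\le0$.

Thus there is a feasible curve

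$$x(\tau)=\tau(0,0,0,0,e)+O(\tau^2).\tag{7.3}$$

(v) *Counting.* Let $g^1,\dots,g^\nu$ be as in the theorem, and set

$$U(\theta)=\{j:\nabla_wg^j(0,\theta)\ne0\},\qquad J(\theta)=\{j\in U(\theta):g^j(0,\theta)<0\}.$$

The original constraints have zero $w$-gradient at the origin. At a thin stage, (iii) and regularity therefore show that the vectors $\nabla_wg^j(0,\theta)$, $j\in U(\theta)\setminus J(\theta)$, generate $R^q$ as a convex cone. This takes at least $q+1$ vectors, so

$$|U(\theta)|\ge|J(\theta)|+q+1\quad\text{at a thin stage.}\tag{7.4}$$

At a thick stage, suppose that $g^j(0,\theta)=0$. Since $g^j\le0$ along (7.3), we get $\nabla_wg^j(0,\theta)\cdot e\le0$ for every unit vector $e$. So $j\notin U(\theta)$, and

$$U(\theta)=J(\theta)\quad\text{at a thick stage.}\tag{7.5}$$

The conditions $j\in U(\theta)$ and $j\in J(\theta)$ are open in $\theta$. By (ii), we can choose $\theta_r\in E_r$ successively, for $r=0,\dots,p$, so that both $U(\theta_r)$ and $J(\theta_r)$ are nondecreasing in $r$. If stage $r$ is thin, then (7.4) and (7.5) give

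$$|J(\theta_{r+1})|=|U(\theta_{r+1})|\ge|U(\theta_r)|\ge|J(\theta_r)|+q+1.$$

Summing over the thin stages yields

$$\nu\ge m_1n_1h(q+1).\tag{7.6}$$

(vi) *The sizes.* Take $n_1=\lfloor(n-1)/4\rfloor$ and $h=\min\{n_1,\lfloor(m-2)/2\rfloor\}$. These determine positive integers $m_1$ and $q$, and

$$m_1\ge m/4,\qquad n_1\ge n/8,\qquad h\ge\min\{m,n\}/8,\qquad q+1\ge n/4.$$

The theorem follows from (7.6). ∎

**Corollary 7.1.** *Let $\nu(m,n)$ be the least number of linear admissible constraints which suffices to regularize every family of $m$ differentiable, faithfully convex constraints on $R^n$ with nonempty bounded feasible sets. For $m\ge n\ge5$,*

$$2^{-10}mn^3\le\nu(m,n)\le(n+1)\big(1+m(n+1)(n+2)/2\big).$$

*For fixed $m\ge4$, $\nu(m,n)$ has order $n^2$. Both statements remain true if arbitrary smooth admissible constraints are allowed.*

**Proof.** Combine Theorems 6.1, 6.2 and 7.1. ∎

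**Remark 7.1.** The flat functions in step (ii) serve only to reduce the number of parameters to one. The proof also works with $\theta=(t_1,\dots,t_p)\in[0,1]^p$, and the data are then polynomial in $\theta$. So the lower bound applies to every rule which regularizes convex quadratic systems by smooth constraints depending continuously, together with their gradients, on the coefficients.

**Remark 7.2.** Smoothness of the added constraints is essential in Theorem 7.1. By Theorems 6.1 and 3.1, every faithfully convex family can be regularized by one, possibly nondifferentiable, convex constraint.

We have not determined the order of $\nu(m,n)$ when $m\to\infty$ with $m/n\to0$. Nor do we know whether $O(mn^3)$ linear constraints suffice for nondifferentiable, faithfully convex families.
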